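# Random Coresets for $k$-Determinantal Point Processes: The Exponent Is $5/4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-determinantal point process ($k$-DPP) on a large ground set can be sampled approximately by drawing a small weighted subset and then sampling once from the $k$-DPP on that subset. We determine how large the subset must be. With one random core from each part of a partition, the total variation error is exactly the probability that a true sample meets some part twice, so order $k^2/\varepsilon$ parts are needed for error $\varepsilon$ in the worst case. With independently drawn cores, $O(k^{5/4}/\sqrt\varepsilon)$ points suffice for every $k$-DPP and every homogeneous strongly Rayleigh distribution. Earlier single-round guarantees needed order $k^2$ points, or $k^{3/2}$ for spanning trees. For strongly Rayleigh distributions, no choice of independent weights improves our bound by more than a constant factor.

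## 1 Introduction

Determinantal point processes are a standard model for diverse subsets, and the cost of sampling them grows quickly with the size $N$ of the ground set. A natural remedy is to hand the sampler a small weighted subset, a *coreset*, in place of the data.

Li, Jegelka and Sra [17] developed this idea with total variation as the measure of error. Their algorithm CoreDpp partitions the ground set and fixes one core in each part. It samples a $k$-DPP on the cores, and then replaces each chosen core by a random member of its part. Their error bound involves three quantities: a distortion factor, a ratio of normalizers, and the probability $\delta_\Pi$ that a true sample meets some part twice.

We ask what happens when the two stages are exchanged, so that the cores are randomized first and the $k$-DPP is sampled last. Which sources of error survive, and how small can the coreset be? Our answers are as follows.

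- For every partition, the exchanged sampler has error exactly $\delta_\Pi$ (Theorem 2). Distortion and normalization play no role.
- Dropping the partition removes this obstacle too. With about $M$ cores drawn independently from the marginals, the error is $O(k^{5/2}/M^2)$ (Theorem 5). There are no logarithmic factors and no assumptions on the kernel.
- This rate is optimal (Theorem 9). On a product of $2$-DPPs, no coreset with independent weights does better. On a $k$-DPP, no such coreset that respects the symmetries of the instance does better.

**Overview of the argument.** The usual analysis shows that the normalizer of a random coreset concentrates. This can fail below $k^{3/2}$ points, so we study the density $R$ of the output with respect to the target instead. Put $\eta=k/M$. Exchanging one point of a sample could change $R$ by a relative amount of order $\eta$. We show that this term cancels, leaving $O(\eta^2)$ in mean square. A Poincaré inequality combines the $k$ exchanges into an error of order $\sqrt k\,\eta^2$. The lower bounds show that the remaining term is real: random weights weaken repulsion by order $\eta^2$.

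**Related work.** Intermediate sampling for DPPs uses i.i.d. pools of order $k^2$, with a rejection step that makes it exact [8, 10]. Anari and Dereziński [2] proved a one-step guarantee at size $O(k^2/\varepsilon)$ for distributions with log-concave generating polynomials.

The closest result is due to Durfee, Peebles, Peng and Rao [11], who built on Janson [13]. They showed that a random spanning tree of a random sparsifier with order $n^{3/2}$ edges is close in law to one of the original $n$-vertex graph. Their proof uses concentration of the tree count, which needs that many edges. Theorem 5 lowers their exponent to $5/4$ and extends it beyond trees.

Nearly linear pools are known for other procedures. Anari, Liu and Vuong [4] use polylogarithmically many adaptive rounds. Barthelmé, Tremblay and Amblard [6] thin a pool of size $O(k\log k)$ to a projection DPP by sequential rejection, using orthonormalized features. We do not improve their running times. Our subject is what one call to an unmodified sampler on one weighted subset can achieve.

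## 2 Setup and basic facts

Let $P$ be a distribution on the $k$-subsets of $\mathcal Y=\{1,\dots,N\}$. Write $z^Y=\prod_{i\in Y}z_i$ and
$$g(z)=\sum_Y P(Y)z^Y,\qquad p_i=\partial_i g(\mathbf 1)=P(i\in Y).$$
We discard items with $p_i=0$. Throughout, $P$ is *strongly Rayleigh*: $g$ has no zero with all coordinates in the open upper half-plane. Examples are $k$-DPPs, where $P(Y)\propto\det L_Y$ with $L\succeq0$, weighted spanning trees, and products of these [5, 7].

A *random coreset* is a random vector $W\in[0,\infty)^N$. Its *size* is its expected number of nonzero coordinates. It is *independent* if its coordinates are independent. Given $W$, we sample from
$$P_W(Y)=P(Y)W^Y/g(W).$$
For a $k$-DPP, this is the $k$-DPP with the rescaled core kernel $\widetilde L_{ij}=\sqrt{W_iW_j}L_{ij}$, and $g(W)$ is the ratio of the two normalizers. If $g(W)=0$, the sampler fails and we set $P_W=0$. The output law is $\widehat P=\mathbb E P_W$. Counting failure as a separate outcome, the *error* is
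$$\|\widehat P-P\|_{\rm tv}=\sum_Y\big(P(Y)-\widehat P(Y)\big)_+ .$$

We use three published facts.

**(F1)** [7] For real $z$, the roots $\lambda_1(z),\dots,\lambda_k(z)$ of $t\mapsto g(t\mathbf 1-z)$ are real, and $\Delta_{xy}:=\partial_xg\,\partial_yg-g\,\partial_x\partial_yg\ge0$. For $w\ge0$ with $g(w)>0$, we have $P_w(U\subseteq Y)\le\prod_{x\in U}P_w(x\in Y)$ for all sets $U$.

**(F2)** [3] The down-up walk for $P$ has spectral gap at least $1/k$. Equivalently, for all functions $f$ on $k$-sets and $f'$ on $(k-1)$-sets,
$$\operatorname{Var}_P f\le\sum_Y P(Y)\sum_{y\in Y}\big(f(Y)-f'(Y\setminus y)\big)^2 .$$

**(F3)** [12, 16] Let $h(t,a,b)$ be a real form of degree $k$ with $h(1,0,0)=1$ that is real-rooted in $t$ for all real $a,b$. Then $h=\det(tI+aB+bB')$ for some real symmetric $k\times k$ matrices $B,B'$.

Let $\mathbf e_y$ be the $y$-th coordinate vector, and define
$$\ell_y(z)=\frac{\partial_yg(z)}{p_y\,g(z)},\qquad \kappa_{xy}=-\frac{\partial_x\ell_y(\mathbf 1)}{p_x}=1-\frac{\partial_x\partial_yg(\mathbf 1)}{p_xp_y}.$$
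The function $\ell_y$ is homogeneous of degree $-1$, and $\ell_y(\mathbf 1)=1$. By (F1) and Euler's identity,
$$0\le\kappa_{xy}\le1,\qquad \sum_xp_x\kappa_{xy}=1. \tag{1}$$

**Lemma 1.** *For $z\ge0$ and $y\in\mathcal Y$, there are a matrix $B\succeq0$ with eigenvalues $\lambda_j(z)$ and a unit vector $v$ such that*
$$g(t\mathbf 1+az+b\,\mathbf e_y/p_y)=\det(tI+aB+b\,vv^\top). \tag{2}$$
*For $b\ge0$, adding $b\,\mathbf e_y/p_y$ to $z$ increases $\lambda_{\min}$ by an amount in $[0,b]$. If $g(z)>0$, then*
$$\ell_y(z)\le\frac1{\lambda_{\min}(z)},\qquad -\sum_x\partial_x\ell_y(z)\ge\ell_y(z)^2,\qquad \ell_y(z)\ge2-\sum_xp_x\kappa_{xy}z_x. \tag{3}$$

*Proof.* Apply (F3) to the left side of (2). At $a=0$ it equals $t^k+bt^{k-1}$, so $B'=vv^\top$ for a unit vector $v$. Since $g(t\mathbf 1+z)>0$ for $t>0$, we have $B\succeq0$. The claim about $\lambda_{\min}$ is Weyl's inequality.

Differentiating (2) in $b$ gives $\ell_y(t\mathbf 1+az)=v^\top(tI+aB)^{-1}v$. Hence
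$$\ell_y(z)=v^\top B^{-1}v,\qquad -\sum_x\partial_x\ell_y(z)=v^\top B^{-2}v,\qquad \sum_xp_x\kappa_{xy}z_x=v^\top Bv.$$
The three inequalities follow from $B\succeq\lambda_{\min}I$, Cauchy–Schwarz, and $B^{-1}\succeq2I-B$. ∎

## 3 Random coreset sampling

Let $\Pi=\{\mathcal Y_1,\dots,\mathcal Y_M\}$ be a partition. Following [17], call $Y$ *singular* if it meets every part at most once, and let $\delta_\Pi$ be the $P$-probability that $Y$ is not singular.

Put $p(\mathcal Y_c)=\sum_{i\in\mathcal Y_c}p_i$. Independently in each part, choose one core $i\in\mathcal Y_c$ with probability $p_i/p(\mathcal Y_c)$, and give it weight $W_i=p(\mathcal Y_c)/p_i$. When the marginals are constant on each part, this is the weight $|\mathcal Y_c|$ used by CoreDpp.

**Theorem 2.** *For every partition, this coreset has error exactly $\delta_\Pi$.*

*Proof.* Comparing coefficients of $t^{k-1}$ in (2) gives $\sum_j\lambda_j(W)=\sum_ip_iW_i=k$. By the AM–GM inequality, $g(W)=\prod_j\lambda_j(W)\le1$. (This inequality is also a case of [2, Lemma 13].)

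For singular $Y$ we have $\mathbb EW^Y=1$, and therefore $\widehat P(Y)\ge P(Y)$. For all other $Y$ we have $\widehat P(Y)=0$. ∎

A uniformly random assignment of items to $M$ parts has
$$\mathbb E\delta_\Pi=1-\prod_{j=0}^{k-1}(1-j/M).$$
For $L=I$ and $N\to\infty$, no partition does better, because Maclaurin's inequality bounds the number of singular sets by $\binom Mk(N/M)^k$. So for $k\ge2$ and $\varepsilon\le1/2$, the worst case needs $\Theta(k^2/\varepsilon)$ parts.

To do better, we drop the partition. We also allow estimated marginals $\hat p_i$ satisfying
$$(1-\theta)\hat p_i\le p_i\le\hat p_i,\qquad 0\le\theta\le1.$$

> **Algorithm 1: Independent coreset sampling**
>
> **Input:** estimates $\hat p_i$ and a parameter $\eta>0$. Set $\mu_i=\hat p_i/\eta$ and $M=\sum_i\mu_i$.
>
> 1. Draw a $\mathrm{Poisson}(M)$ number of items i.i.d. from $(\mu_i/M)_i$.
> 2. Set $W_i=(\text{number of draws of } i)/\mu_i$.
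> 3. Return $Y\sim P_W$.

The counts are independent $\mathrm{Poisson}(\mu_i)$ variables, so this is an independent coreset of size at most $M$. Exact marginals give $\eta=k/M$. For spanning trees, $W$ is the Spielman–Srivastava sparsifier [19] with a Poisson number of draws.

## 4 Exchanges, normalization and approximation error

In this section $W$ comes from Algorithm 1. Put
$$\eta_i=p_i/\mu_i\in[(1-\theta)\eta,\eta],\qquad d_i=\mathbf e_i/\mu_i,\qquad d_U=\sum_{i\in U}d_i.$$
Since $g$ is affine in each variable,
$$g(z+d_i)=g(z)\big(1+\eta_i\ell_i(z)\big)\quad\text{if } g(z)>0. \tag{4}$$
Size-biasing a Poisson variable adds one to it. So for every set $U$ and every $F\ge0$,
$$\mathbb E[W^UF(W)]=\mathbb E F(W+d_U). \tag{5}$$
We use the convention $0/0=0$. On the support of $P$, (5) gives
$$\widehat P(Y)=P(Y)R(Y),\qquad R(Y):=\mathbb E\frac1{g(W+d_Y)}.$$

We first bound the chance that the coreset is degenerate. The proof carries the Ahlswede–Winter argument [1] through Lemma 1. A related bound on the marginals of a random restriction appears in [4].

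**Lemma 3.** $\ \beta:=\mathbb P\big[\lambda_{\min}(W)<\tfrac12+\eta\big]\le3k\,e^{-1/(8\eta)}$.

*Proof.* Let $\Phi(z)=\sum_je^{-\lambda_j(z)/\eta}$. This function is smooth, since locally it is a contour integral of $e^{-t/\eta}\partial_t\log g(t\mathbf 1-z)$. Shifting $z$ along $\mathbf 1$ shows that $\sum_x\partial_x\Phi=-\Phi/\eta$.

Put $\gamma=1-1/e$, and take $B,v$ from Lemma 1 for the pair $z,x$. The Golden–Thompson inequality and the bound $1-e^{-u}\ge\gamma u$ on $[0,1]$ give
$$\Phi(z+d_x)\le\Phi(z)-\gamma\frac{\eta_x}{\eta}v^\top e^{-B/\eta}v=\Phi(z)+\gamma\frac{\partial_x\Phi(z)}{\mu_x}.$$
Averaging over $x\sim\mu/M$, each draw multiplies the expectation of $\Phi$ by at most $1-\gamma/(M\eta)$. This factor is positive because $M\eta\ge k$. Since $\Phi(0)=k$, we get $\mathbb E\Phi(W)\le ke^{-\gamma/\eta}$.

On the event in question, $\Phi(W)>e^{-1-1/(2\eta)}$. Apply Markov's inequality and $\gamma-\frac12>\frac18$. ∎

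Let $\chi(z)$ be the indicator of $\lambda_{\min}(z)\ge\frac12$. By Lemma 1, $\chi$ is increasing, and every $\ell_x$ is at most $2$ where $\chi=1$. For $Y$ in the support of $P$, $y\in Y$ and $T=Y\setminus y$, set $A=W+d_T$ and
$$m(T)=\mathbb E\frac{\chi(A)}{g(A)},\qquad R_y(Y)=\mathbb E\frac{\chi(A)}{g(A+d_y)},\qquad H_y(Y)=\sum_{t\in T}\kappa_{ty}.$$
Note that $R_y(Y)\le R(Y)$. The next lemma is the key step. It says that $R(Y)$ is nearly determined by $T$, whichever point $y$ completes it.

**Lemma 4.** *If $\eta\le1/4$, then*
$$\Big|R(Y)-\frac{m(T)}{1+\eta}\Big|\le\eta\big(\theta+10\eta+\eta H_y(Y)\big)R_y(Y)+2\big(R(Y)-R_y(Y)\big).$$

*Proof.* We omit the arguments $Y$ and $T$.

*Lower bound on $m$.* By (4),
$$m=R_y+\eta_y\,\mathbb E\frac{\chi(A)\ell_y(A)}{g(A+d_y)}.$$
The last inequality in (3) gives $\ell_y(A)\ge2-\sum_xp_x\kappa_{xy}W_x-\eta H_y$. By (5) and monotonicity of $g$,
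$$\mathbb E\frac{\chi(A)W_x}{g(W+d_Y)}\le\mathbb E\frac1{g(W+d_Y+d_x)}\le R.$$
Using (1), we obtain $m\ge R_y+\eta_y(2R_y-R-\eta H_yR_y)$. Hence
$$m\ge(1+\eta)R_y-\eta(\theta+\eta H_y)R_y-\eta(R-R_y). \tag{6}$$

*Upper bound on $m$.* We have $m>0$, because $W\ge\mathbf 1$ with positive probability. Write
$$\langle F\rangle=\frac1m\,\mathbb E\frac{\chi(A)F}{g(A)}$$
for expectation under the tilted probability measure.

Let $F_x=-\partial_x\ell_y=\Delta_{xy}/(p_yg^2)\ge0$. Since $\partial_x^2g=0$, the numerator $\Delta_{xy}$ does not depend on $z_x$. So when $\chi(A)=1$, we have $\chi(A+d_x)=1$ and, by (4),
$$\frac{F_x(A+d_x)}{g(A+d_x)}=\frac{F_x(A)}{g(A)\,(1+\eta_x\ell_x(A))^3}\ge\frac{F_x(A)}{g(A)\,(1+2\eta)^3}.$$
By (5), it follows that $\langle W_xF_x(A)\rangle\ge(1+2\eta)^{-3}\langle F_x(A)\rangle$. Euler's identity, the bound $A\ge W$, and the middle inequality in (3) now give
$$\langle\ell_y(A)\rangle=\sum_x\langle A_xF_x(A)\rangle\ge\frac{\langle\ell_y(A)^2\rangle}{(1+2\eta)^3}\ge\frac{\langle\ell_y(A)\rangle^2}{(1+2\eta)^3}.$$
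Thus $\langle\ell_y(A)\rangle\le(1+2\eta)^3\le1+10\eta$. By (4) and Jensen's inequality,
$$R_y=m\Big\langle\frac1{1+\eta_y\ell_y(A)}\Big\rangle\ge\frac m{1+\eta+10\eta^2}. \tag{7}$$

Together, (6) and (7) give
$$|m-(1+\eta)R_y|\le\eta(\theta+10\eta+\eta H_y)R_y+\eta(R-R_y).$$
Divide by $1+\eta$ and apply the triangle inequality. ∎

This leave-one-out calculation is related to work on inversion bias [9, 18], where exact leverage-score sampling biases an inverse matrix by a scalar to leading order. Here the estimate is needed under the tilt $1/g$, which can be far from constant.

**Theorem 5.** *There is an absolute constant $C$ such that, for every strongly Rayleigh $P$ on $k$-sets, Algorithm 1 satisfies*
$$\|\widehat P-P\|_{\rm tv}\le C\sqrt k\,\eta(\eta+\theta).$$
*With exact marginals, the error is at most $Ck^{5/2}/M^2$.*

*Proof.* We may assume $\sqrt k\eta^2\le1/16$, since otherwise the bound is trivial. Then $\eta\le1/4$ and $k\le\eta^{-4}$, so Lemma 3 gives $\beta=O(\eta^4)$.

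Let $V=\operatorname{Var}_P\sqrt R$. Apply (F2) with $f'(T)=\sqrt{m(T)/(1+\eta)}$. Use $(\sqrt R-\sqrt a)^2\le(R-a)^2/R$, Lemma 4, and $0\le R_y\le R$ to get
$$V\le\sum_YP(Y)\sum_{y\in Y}\Big[4\eta^2(\theta+10\eta)^2R_y+4\eta^4H_y^2R_y+8(R-R_y)\Big]. \tag{8}$$
By (5),
$$P(Y)R_y(Y)=\mathbb E\big[P_W(Y)\chi(W-d_y)\big]\le\mathbb E\big[P_W(Y)\chi(W)\big].$$
So the first term of (8) contributes at most $4k\eta^2(\theta+10\eta)^2$. If $\chi(W-d_y)=0$, then $\lambda_{\min}(W)<\frac12+\eta$ by Lemma 1. So the third term contributes at most $8k\beta$.

For the second term, note that $P_W(x\in Y)=p_xW_x\ell_x(W)\le2p_xW_x$ when $\chi(W)=1$. By (F1) and independence of the weights,
$$\mathbb E\big[\chi(W)P_W(U\subseteq Y)\big]\le\prod_{x\in U}2p_x.$$
Expanding $H_y^2$ and using (1),
$$\sum_YP(Y)\sum_{y\in Y}H_y^2R_y\le\sum_y2p_y\Big[2\sum_tp_t\kappa_{ty}^2+4\Big(\sum_tp_t\kappa_{ty}\Big)^2\Big]\le12k.$$
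Altogether, $V=O\big(k\eta^2(\eta+\theta)^2\big)$.

Finally, let $\bar R=\mathbb E_PR=\mathbb P[g(W)>0]\in[1-\beta,1]$. Let $R'$ be an independent copy of $R$ under $P$. By Cauchy–Schwarz,
$$\mathbb E_P|R-\bar R|\le\mathbb E\big[|\sqrt R-\sqrt{R'}|\,(\sqrt R+\sqrt{R'})\big]\le2\sqrt{2V}.$$
Therefore the error is
$$\mathbb E_P(1-R)_+\le1-\bar R+\tfrac12\mathbb E_P|R-\bar R|\le\beta+\sqrt{2V}.\qquad∎$$

### 4.1 Sufficient accuracy of the marginals

For $0<\varepsilon<1$, take $\eta$ to be a small constant times $\sqrt\varepsilon\,k^{-1/4}$. Any estimates with $\theta\le\eta$ then give error $\varepsilon$ at size $O(k^{5/4}/\sqrt\varepsilon)$. In particular, a sparsifier with $O(n^{5/4}/\sqrt\varepsilon)$ edges in expectation preserves the law of a random spanning tree up to error $\varepsilon$.

Suppose instead that we only have overestimates with $\sum_i\hat p_i=O(k)$, such as those computed in [4]. Then $\theta=1$, and Theorem 5 gives size $O(k^{3/2}/\varepsilon)$.

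## 5 Lower bounds

We construct two $2$-DPPs on which a coreset of size $O(s)$ has error $\Omega(1/s^2)$, and then take $k/2$ independent copies. Below, $c_0>0$ is a sufficiently small absolute constant.

### 5.1 Identically distributed weights

**Lemma 6.** *Let $s\ge1$ and $r\ge2s$. Consider the $2$-DPP whose kernel is the Gram matrix of $r$ copies of each vector $(\cos\frac{j\pi}4,\sin\frac{j\pi}4)$, $j=1,\dots,4$. Any i.i.d. weights with $q:=\mathbb P[W_i>0]\le s/r$ have error at least $c_0/s^2$.*

*Proof.* If $q\le1/r$, all weights vanish with probability at least $4^{-4}$, and we are done.

Otherwise choose $t>0$ so that $\xi=1-e^{-tW_i}$ has mean $1/r$. Cauchy–Schwarz gives $\mathbb E\xi^2\ge1/(rs)$, so $\operatorname{Var}\xi\ge1/(2rs)$. Let $U_j$ be the total weight in direction $j$, and put $V_j=e^{-tU_j}$. Since $V_j$ is a product of $r$ independent copies of $1-\xi$,
$$\operatorname{Var}V_j\ge r(1-1/r)^{2r-2}\operatorname{Var}\xi\ge\frac1{2e^2s}. \tag{9}$$

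The sampler succeeds on the event $E$ that at least two $U_j$ are positive. On $E$, let $x_1,x_2,x_3$ sum to one and be proportional to
$$U_1U_3+U_2U_4,\qquad U_1U_2+U_3U_4,\qquad U_1U_4+U_2U_3.$$
An orthogonal pair has probability $\frac12$ under $P$. Under $P_W$ it has probability
$$\frac{2x_1}{1+x_1}\le\frac12+\frac98\Big(x_1-\frac13\Big)-\frac9{16}\Big(x_1-\frac13\Big)^2.$$
The $x_j$ are exchangeable on $E$, so the linear term has mean zero. The error is therefore at least
$$\frac3{16}\,\mathbb E\Big[\sum_j\big(x_j-\tfrac13\big)^2;E\Big]\ge\frac3{32}\,\mathbb E\big[(\max_jx_j-\min_jx_j)^2;E\big].$$

Sort the $U_j$ as $a\ge b\ge c\ge d$. Then
$$\max_jx_j-\min_jx_j\ge\frac{(a-c)(b-d)}{6ab}\ge\frac{(e^{-tc}-e^{-ta})(e^{-td}-e^{-tb})}6\ge\frac{|V_1-V_2|\,|V_3-V_4|}6.$$
The second step uses concavity of $u\mapsto1-e^{-tu}$. The third holds because, among pairings of four ordered numbers, pairing the first with the third maximizes the product of the gaps.

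The last expression vanishes off $E$. By independence, the error is at least $(\operatorname{Var}V_1)^2/96$, and (9) completes the proof. ∎

### 5.2 Arbitrary independent weights

Take two classes of $r$ items each. Let $L_{ii}=1$, let $L_{ij}=2^{-1/2}$ for distinct items in one class, and let $L_{ij}=0$ across classes. The $2$-DPP gives a pair with classes $c,c'$ probability proportional to $\rho_{cc'}$, where
$$\rho=\begin{pmatrix}1&2\\2&1\end{pmatrix}.$$
As $r\to\infty$, the probability that both points lie in one class tends to $1/3$.

**Lemma 7.** *Let $s\ge1$, and let $r$ be large enough in terms of $s$. Every independent coreset of size at most $s$ has error at least $c_0/s^2$ on this $2$-DPP.*

*Proof.* Let $\varepsilon$ be the error and $q_i=\mathbb P[W_i>0]$. All $o(1)$ terms below tend to zero as $r\to\infty$, uniformly over coresets of size at most $s$.

*Step 1: reduction to a Poisson process.* At most $s\sqrt r$ items have $q_i>r^{-1/2}$. Each marginal of $P$ is $1/r$, so the output meets these items with probability at most $\varepsilon+o(1)$. Setting their weights to zero conditions $P_W$ on avoiding them, or causes failure if they are unavoidable. This changes the output law by at most $\varepsilon+o(1)$.

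Record the class $c$ and weight $w$ of each remaining item with positive weight. Couple each Bernoulli$(q_i)$ presence with a Poisson$(q_i)$ count. Except with probability $\sum q_i^2\le s/\sqrt r$, the record then equals a Poisson process $\omega$ on $\{1,2\}\times(0,\infty)$. Its intensities $\nu_1,\nu_2$ on the two classes have total mass at most $s$.

Let $\pi_=$ and $\pi_{\ne}$ be the probabilities that sampling from $\omega$ returns equal and different classes. We have shown that
$$|\pi_=-\tfrac13|,\ |\pi_{\ne}-\tfrac23|\le\varepsilon',\qquad \varepsilon'=2\varepsilon+o(1). \tag{10}$$

Let $h(\omega)$ be the sum of $\rho_{cc'}ww'$ over unordered pairs of points of $\omega$. For $x=(c,w)$ and $x'=(c',w')$, put
$$K_\omega(x,x')=\frac{ww'}{h(\omega+x+x')}\le1,\qquad I_{cc'}=\mathbb E\iint K_\omega\,d\nu_c\,d\nu_{c'}.$$
For a Poisson process of intensity $\nu$, the Mecke formula [15] states that
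$$\mathbb E\sum_{x\ne x'\in\omega}F(x,x',\omega)=\iint\mathbb EF(x,x',\omega+x+x')\,d\nu\,d\nu,$$
where the sum is over ordered pairs of different points, counted with multiplicity. It gives $\pi_==(I_{11}+I_{22})/2$ and $\pi_{\ne}=2I_{12}$.

*Step 2: a positive semidefinite kernel.* We claim that
$$K^\circ_\omega(x,x')=\frac{ww'}{h(\omega+x+x')+\frac14ww'\,\mathbb 1[c=c']}$$
is positive semidefinite. We may assume $h_0:=h(\omega)>0$, by adding two points whose weights tend to zero.

Let $u\in\mathbb R^2$ hold the total weights of the two classes in $\omega$. Put
$$\alpha=\rho u,\qquad \sigma=u^\top\rho u\ge2h_0,\qquad D=\alpha\alpha^\top-h_0\rho.$$
Direct calculation gives $\det D=3h_0(\sigma-h_0)\ge\frac32h_0\sigma$ and $2\sigma\le|\alpha|^2\le5\sigma$. Hence $0<\operatorname{tr}D\le5\sigma$, and $D\succeq\frac3{10}h_0I$. In particular, $D^\circ:=D-\frac14h_0I\succeq0$.

Now $h(\omega+x+x')=h_0+w\alpha_c+w'\alpha_{c'}+\rho_{cc'}ww'$. With $\tau(x)=w/(h_0+w\alpha_c)$, this gives
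$$K^\circ_\omega(x,x')=\frac{h_0\tau(x)\tau(x')}{1-D^\circ_{cc'}\tau(x)\tau(x')}=h_0\sum_{j\ge0}(D^\circ_{cc'})^j\,\tau(x)^{j+1}\tau(x')^{j+1}.$$
The series converges because $|D^\circ_{cc'}|\le\alpha_c\alpha_{c'}$ and $\tau(x)<1/\alpha_c$. Each term is positive semidefinite by the Schur product theorem. This proves the claim.

*Step 3: the loss of repulsion.* The difference $K_\omega-K^\circ_\omega$ vanishes when $c\ne c'$. When $c=c'$, it equals $K_\omega^2/(4+K_\omega)\ge K_\omega^2/5$. Integrate against $(\nu_1-\nu_2)^{\otimes2}$ and take expectations. Step 2 and Cauchy–Schwarz give
$$2\pi_=-\pi_{\ne}=I_{11}+I_{22}-2I_{12}\ge\frac{(I_{11}+I_{22})^2}{5s^2}=\frac{4\pi_=^2}{5s^2}.$$
By (10), the left side is at most $3\varepsilon'$. Also, either $\varepsilon'\ge1/12$ or $\pi_=\ge1/4$. In both cases $\varepsilon'\ge1/(60s^2)$, which proves the lemma for large $r$. ∎

### 5.3 From one block to many

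The next lemma is a known tensorization bound [14]. We include a short proof.

**Lemma 8.** *If $\|P_j-Q_j\|_{\rm tv}\ge\varepsilon$ for $j=1,\dots,n$, then $\|\bigotimes P_j-\bigotimes Q_j\|_{\rm tv}\ge\frac17\min\{1,\sqrt n\,\varepsilon\}$.*

*Proof.* We may assume $\sqrt n\varepsilon\le1$. By centering and scaling indicators, choose $|f_j|\le1$ with mean $0$ under $P_j$ and mean $\varepsilon$ under $Q_j$.

The function $F=\operatorname{Im}\prod_j(1+\mathrm if_j/\sqrt n)$ satisfies $|F|\le\sqrt e$ and has mean zero under $\bigotimes P_j$. Under $\bigotimes Q_j$ its mean is at least $\sin\big(n\arctan(\varepsilon/\sqrt n)\big)\ge\sqrt n\varepsilon/2$. So the distance is at least $\sqrt n\varepsilon/(4\sqrt e)$. ∎

**Theorem 9.** *There is an absolute constant $c>0$ with the following property. Let $k$ be even and $M\ge k$. The bound*
$$\|\widehat P-P\|_{\rm tv}\ge c\min\{1,\,k^{5/2}/M^2\}$$
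*holds in each of the following settings:*

*(a) for some $k$-DPP $P$ whose symmetry group is transitive on items, and every coreset of size at most $M$ with i.i.d. weights;*

*(b) for some product $P$ of $k/2$ $2$-DPPs, and every independent coreset of size at most $M$.*

*Proof.* Put $s=4M/k$. Take the product of $k/2$ copies of the distribution in Lemma 6 for (a), or in Lemma 7 for (b). In (a), every block has rank two, so the product is the $k$-DPP of the block-diagonal kernel. Rotations by $\pi/4$, together with permutations of copies and of blocks, act transitively on its items.

At least $k/4$ blocks have coreset size at most $s$. By Lemma 6 or 7, each of these has error at least $c_0/s^2$. Outputs in different blocks are independent, because the weights are. Merging all outcomes in which some block fails does not change the distance to $P$. Lemma 8 now gives the bound. ∎

In (a), any rule for independent weights that is invariant under relabeling the items produces i.i.d. weights. This covers every rule that chooses the law of an item's weight from its marginal or leverage score.

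## 6 Conclusion

Once the cores are randomized before the $k$-DPP is sampled, the only error of a partition is its nonsingularity probability. Independent cores avoid that error as well. By Theorems 5 and 9, for even $k$ and $\varepsilon$ below an absolute constant, the worst-case size of an independent coreset for strongly Rayleigh distributions is
$$\Theta\big(k^{5/4}/\sqrt\varepsilon\big).$$
The same holds for $k$-DPPs among rules invariant under relabeling. We have not removed the invariance assumption for $k$-DPPs themselves, since the product in Theorem 9(b) constrains the cardinality of each block separately.
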